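# Concave Particle Entropy: Log-Concave Inference without Learning Rates, Kernels or Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coin betting removes the learning rate from convex optimisation, but the usual objectives of particle-based variational inference are not convex in the particles. We construct an explicit random concave function $H$ of $N$ particles in $\mathbb R^d$ that plays the role of differential entropy and depends only on $N$ and $d$. For any log-concave target $\pi=e^{-U}/Z$, the objective $\frac1N\sum_iU(x^i)-H(x)$ is then convex. If $N\ge(2d/\delta)^C$, its minimum is within $\delta$ of $-\log Z$ with probability at least $1-\delta$. On the same event, its least dispersed $\delta$-minimiser matches $N$ weakly correlated exact draws from $\pi$, with mean squared error $O(\sqrt\delta\operatorname{tr}\operatorname{Cov}\pi)$. The probability is for each fixed target, and $C$ is a large absolute constant. The number of particles does not depend on the location, scale, smoothness or conditioning of the target. Given values and subgradients of $U$, coin betting attains these guarantees in a number of iterations polynomial in $N$ and the aspect ratio of the target.

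## 1 Introduction

Two basic tasks of Bayesian computation are to sample from a density
$$\pi(y)=e^{-U(y)}/Z,\qquad y\in\mathbb R^d,$$
and to estimate the evidence $Z$. Both are encoded in the variational principle
$$-\log Z=\min_\mu\Big\{\int U\,d\mu-\operatorname{Ent}(\mu)\Big\},\tag{1}$$
where $\operatorname{Ent}$ is differential entropy and the minimiser is $\pi$. Particle-based variational inference (ParVI) replaces $\mu$ by $N$ points. A finite set of points has entropy $-\infty$, so these methods usually introduce a kernel (Liu & Wang, 2016; Korba et al., 2021).

Sharrock & Nemeth (2023) proposed to move each particle by coin betting (Orabona & Pál, 2016), which needs no learning rate. The guarantees of coin betting rest on convexity. Even for convex $U$, however, (1) is convex along Wasserstein geodesics but not along general displacements of the particles. Their convergence result therefore needs infinitely many particles and an additional hypothesis on transport maps, and they ask for a guarantee under checkable assumptions. Their later work obtains guarantees for adaptive step sizes instead, and records that the question for coin betting remains open (Sharrock & Nemeth, 2025).

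For Stein variational gradient descent (SVGD), finite-particle theory gives the rate $N^{-1/2}$ in kernel Stein discrepancy (Banerjee et al., 2024). There are also results for regularised dynamics (He et al., 2026) and for long times (Balasubramanian et al., 2026). These bounds depend on a kernel and on regularity constants of the target.

Convexity can be recovered by optimising over transport maps. Gaussian, product and radial families give tractable problems, but leave a bias (Challis & Barber, 2013; Jiang et al., 2023; Ghafourpour et al., 2026). General polynomial maps remove the bias (Kim et al., 2013), but the number of coefficients grows combinatorially with degree and dimension. Methods that minimise a randomly perturbed potential are exact for Gaussians and otherwise need a correction (Papandreou & Yuille, 2010; Bardsley et al., 2014).

This suggests a question about entropy itself. *Is there a concave function of polynomially many particles, chosen with no knowledge of the target, that can replace $\operatorname{Ent}$ in (1) for every log-concave $\pi$?*

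We show that there is, provided the function is random and may fail with small probability on each target (Theorem 3.3). The minimum of the resulting convex objective estimates the evidence, and its least dispersed near-minimiser gives samples. Our entropy transforms exactly as $\operatorname{Ent}$ does under triangular affine maps. Consequently, $\operatorname{poly}(d,1/\delta)$ particles suffice for every log-concave target, including the uniform law on an arbitrarily thin convex body. To our knowledge, no such objective was known. Coin betting with one gambler per particle then converges with log-concavity as the only assumption on the target (Theorem 3.4), although its iteration count does depend on conditioning.

Our proof builds on the dimensional reduction of Parisi & Sourlas (1979), made rigorous by Klein et al. (1984) and Albeverio et al. (2020). It says that the ground state of a convex random-field model on the plane has a Gibbs one-point marginal. We prove a quantitative finite-volume version in which each coordinate has its own frequency band.

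## 2 Preliminaries

### 2.1 Notation

We write $C,c$ for positive absolute constants, and $\varpi=3.14159\ldots$, since $\pi$ denotes the target. A *configuration* is $x=(x^i)_{i\le N}\in(\mathbb R^d)^N$. We write $\operatorname{avg}$ for the average over $i$, and set
$$\bar x=\operatorname{avg}x^i,\qquad\|x\|_N^2=\operatorname{avg}|x^i|^2,\qquad\operatorname{Var}(x)=\|x-\bar x\|_N^2.$$
A *$\delta$-minimiser* of $F$ is a point where $F\le\inf F+\delta$.

The torus $\mathbb T=(\mathbb R/2\varpi\mathbb Z)^2$ carries its uniform probability measure, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb T)$. We identify a function of $k\in\mathbb Z^2$ with the corresponding Fourier multiplier.

### 2.2 Coin Betting

A Krichevsky–Trofimov gambler with initial wealth $w_0>0$ observes outcomes $c_t\in\mathbb R^d$ with $|c_t|\le1$, and bets
$$u_t=\frac{\sum_{s<t}c_s}{t}\Big(w_0+\sum_{s<t}c_s\cdot u_s\Big).\tag{2}$$

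**Lemma 2.1** (Orabona & Pál, 2016, Corollary 5). *For every sequence of outcomes and every $u\in\mathbb R^d$,*
$$\sum_{t\le T}c_t\cdot(u-u_t)\le w_0+|u|\sqrt{T\log(1+24T^2|u|^2/w_0^2)}.$$

## 3 Convex Particle Inference

### 3.1 A Concave Particle Entropy

Fix an integer $\ell$ with $\ell^2>2\sqrt{d+1}$, and put
$$n=\ell^3,\qquad N=n^2,\qquad v=\ell^{1/6},\qquad p=\log v,\qquad\kappa=e\sqrt{2\varpi v}.$$
Label the particles by the points $z_1,\dots,z_N$ of the $n\times n$ grid in $\mathbb T$.

Let $\mathcal V_j$ be the space of real trigonometric polynomials with frequencies $|k|^2\le(j+1)\ell^2$, and let $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_d$. We identify $x=(x_1,\dots,x_d)\in\mathcal V$ with the configuration $x^i=x(z_i)$. Then $\|x\|=\|x\|_N$.

Let $h(t)=3t^2-2t^3$ on $[0,1]$, with $h=0$ to the left and $h=1$ to the right. For $1\le j\le d$, define
$$h_j(k)=h\Big(\frac{|k|^2}{\ell^2}-j\Big),\qquad\omega_j(k)=\frac1{\varpi\ell^2}\,h'\Big(\frac{|k|^2}{\ell^2}-j\Big).$$
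Draw independent standard normals $a_{jk},b_{jk}$ once, and set
$$\xi_j(z)=\sum_{k\in\mathbb Z^2}\sqrt{\omega_j(k)}\,\big(a_{jk}\cos k\cdot z+b_{jk}\sin k\cdot z\big),\qquad S_j(u)=\langle\xi_j,u\rangle-\sqrt{p\,\langle u,h_ju\rangle}.$$
The sum is finite. The *particle entropy* and the objective are
$$\boxed{\,H(x)=\sum_{j=1}^d\log\big(\kappa S_j(x_j)\big),\qquad F_U(x)=\frac1N\sum_{i=1}^NU(x^i)-H(x).\,}\tag{3}$$
We set $H(x)=-\infty$ unless $x\in\mathcal V$ and every $S_j(x_j)$ is positive.

**Lemma 3.1.** *$H$ is concave. If $\Lambda$ is lower triangular with positive diagonal and $b\in\mathbb R^d$, then*
$$H\big((\Lambda x^i+b)_i\big)=H(x)+\log\det\Lambda.$$

*Proof.* Each $S_j$ is a linear form minus a seminorm, so it is concave and positively homogeneous. The affine map preserves $\mathcal V$ and replaces $x_j$ by $\Lambda_{jj}x_j$ plus an element of $\mathcal V_{j-1}$. Both $h_j$ and $\omega_j$ vanish on the frequencies of $\mathcal V_{j-1}$, so $S_j(x_j)$ is multiplied by $\Lambda_{jj}$. ∎

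### 3.2 Coin Betting on the Convex Objective

We access $U$ through the usual first-order oracle. At $y$, it returns $U(y)$ and a subgradient. If $y$ is not interior to $\operatorname{dom}U$, it may instead return $\nu\ne0$ with $\nu\cdot(y'-y)\le0$ for all $y'\in\operatorname{dom}U$. In that case we record the value $+\infty$.

Let $\mathcal P$ be the orthogonal projection of configurations onto $\mathcal V$. The *cut* at $x\in\mathcal V$ is the image under $\mathcal P$ of the first applicable vector below:

- the separating vector of one particle, with zeros in the other slots;
- minus a supergradient of some $S_j$ with $S_j(x_j)\le0$;
- a subgradient of $F_U$.

Algorithm 1 first minimises $F_U$. It then minimises the variance among near-minimisers, using the switching rule of Polyak (1967).

> **Algorithm 1: Convex Coin Sampling**
>
> **Input:** $N$, horizon $T$, tolerance $\delta$, initial wealth $w_0$.
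>
> Run two phases, restarting the gamblers in each. For $t=1,\dots,T$:
>
> 1. Particle $i$ bets $u_t^i$ according to (2), using its own outcomes $c_s^i$. Set $x_t=\mathcal Pu_t$.
> 2. In phase two, if $F_U(x_t)\le\widehat F+\delta$, call $x_t$ *admissible* and set $g_t=x_t-\bar x_t$. In all other cases, let $g_t$ be the cut at $x_t$.
> 3. Set $c_t^i=-g_t^i/\max_{i'}|g_t^{i'}|$, with $0/0=0$.
>
> After phase one, set $\widehat F=\min_tF_U(x_t)$.
>
> **Output:** $\widehat F$ and the admissible iterate of least variance.

### 3.3 Theoretical Results

**Assumption 3.2.** $U:\mathbb R^d\to(-\infty,\infty]$ is convex and lower semi-continuous, and $0<Z<\infty$.

Write $\Sigma=\operatorname{Cov}\pi$ and $\sigma^2=\operatorname{tr}\Sigma$.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$ and $N=\ell^6\ge(2d/\delta)^C$. For each $U$ satisfying Assumption 3.2, there is an event $\mathcal G$ of probability at least $1-\delta$ such that:*

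*(a) On $\mathcal G$, $\ |\min F_U+\log Z|\le\delta$.*

*(b) On $\mathcal G$, every $\delta$-minimiser of $F_U$ of least variance belongs to*
$$\mathcal M=\{x:\ F_U(x)\le\min F_U+2\delta,\ \ \operatorname{Var}(x)\le(1+\delta)\sigma^2\}.$$

*(c) On an extension of the probability space, there are $Y^1,\dots,Y^N$, each with law exactly $\pi$, such that for every 1-Lipschitz $\varphi$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sup_{x\in\mathcal M}\|x-Y\|_N^2\Big]\le C\sqrt\delta\,\sigma^2,\qquad\mathbb E\big|\operatorname{avg}\varphi(Y^i)-\pi(\varphi)\big|^2\le C\sqrt\delta\,\sigma^2.$$

*Proof.* See App. B.1–B.3.

For example, for each convex body $K\subset\mathbb R^d$, with probability at least $1-\delta$,
$$\Big|\log\operatorname{vol}K-\max_{x^1,\dots,x^N\in K}H(x)\Big|\le\delta.$$

**Theorem 3.4.** *In the setting of Theorem 3.3, let $r^2=\lambda_{\min}(\Sigma)$ and $R^2=\int|y|^2d\pi$. Suppose that*
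$$Nw_0+2N^2R\sqrt{T\log(1+96T^2N^2R^2/w_0^2)}<Tr/N.\tag{4}$$
*Then, on $\mathcal G$, Algorithm 1 returns a configuration in $\mathcal M$ and a value with $|\widehat F+\log Z|\le2\delta$.*

*Proof.* See App. B.4.

Up to logarithmic factors, (4) holds once $T\gtrsim N^6R^2/r^2+N^2w_0/r$. The updates use neither $R$ nor $r$.

The proof of Theorem 3.3 has three steps. Lemma 3.1 reduces the problem to an isotropic target. For a smoothed potential $V$, we then solve a quadratic random-field problem, and show that its solution $X(z)$ has law close to $e^{-V}/Z_V$. Finally, we choose the $d$ scales of that problem so that $X$ and $\nabla V(X)$ certify matching upper and lower bounds on $\min F_U$. These scales resemble coordinate-wise learning rates, but they occur only in the proof.

*Remark.* Both the labels and the randomness are needed.

- If $F_U$ were convex and invariant under permutations of the particles, moving every particle to $\bar x$ would never increase it.
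- No fixed $H$ satisfies (a), even with $\delta=1$, for all convex bodies unless $N\ge2^d/e^2$. To see this, take a nearly optimal configuration for the unit ball. It remains feasible for any small neighbourhood of its convex hull. That hull has at most $N2^{-d}$ times the volume of the ball (Elekes, 1986).

### 3.4 Practical Implementation

An iteration costs $N$ oracle calls and $O(dN\log N)$ arithmetic operations, using the fast Fourier transform.

Other convex solvers can replace the gamblers. Given an upper bound $\bar R\ge R$, the ellipsoid method with the same cuts needs $\operatorname{poly}(N)\log(2\bar R/r)$ oracle calls (App. B.4). Polynomial oracle bounds for log-concave integration are classically obtained from Markov chains, rounding and a sequence of intermediate targets (Dyer et al., 1991; Lovász & Vempala, 2007). Here such a bound follows from one convex program.

Our exponents are far larger than theirs. We make no claim of practical efficiency, and report no experiments.

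## 4 Discussion

We have shown that, for log-concave targets, the variational principle (1) has a convex particle version of size $\operatorname{poly}(d,1/\delta)$ whose entropy term is independent of the target. This supplies the convexity that coin sampling needs. It does so by changing the objective, and says nothing about the convergence of Coin SVGD itself.

Two questions seem most pressing. The first is the true number of particles required. The second is whether the variance minimisation can be omitted. We use it because $U$ may be flat, while $H$ is constant in the low-frequency directions.

## Appendix A: Background

Write $\pi_V=e^{-V}/Z_V$, and $W_q$ for the Wasserstein distance of order $q$. We use the following known facts.

**(F1)** If $\pi$ is log-concave and isotropic, then $U\le\min U+5d$ on the ball $|y|\le1/9$ (Lovász & Vempala, 2007, Theorem 5.14).

**(F2)** If $Y$ is log-concave and isotropic, Borell's lemma gives $\mathbb E(Y^\top AY)^2\le C(\operatorname{tr}A)^2$ for $A\succeq0$, and $\log\mathbb Ee^{u\cdot Y}\le C|u|^2$ for $|u|\le c$.

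**(F3)** Let $\mathcal L$ be a diffusion operator with Borel coefficients that are integrable under a probability measure $\mu$. Suppose $\int\mathcal Lu\,d\mu=0$ for all $u\in C_c^\infty$. Then, on any bounded time interval, the martingale problem for $\mathcal L$ has a solution whose marginals all equal $\mu$ (Trevisan, 2016, Theorem 2.5).

### A.1 From a Stein Identity to a Coupling

The next lemma is a variant of the Stein kernel bounds of Ledoux et al. (2015).

**Lemma A.1.** *Let $V$ be $m$-strongly convex with Lipschitz gradient, and let $X$ have all moments. Suppose that a random matrix $\tau$ satisfies $\|\tau-I\|\le\epsilon\le1/2$ and*
$$\mathbb E[\varphi(X)\nabla V(X)]=\mathbb E[\tau\nabla\varphi(X)]\qquad\text{for all }\varphi\in C_c^\infty.$$
*Then $W_q(\operatorname{Law}X,\pi_V)\le\epsilon\sqrt{(d+q)/m}$ for all $q\ge2$.*

*Proof.* Let $\mathsf a(y)$ be the symmetric part of $\mathbb E[\tau\mid X=y]$. Take $\varphi=\partial_iu$ in the $i$th component and sum over $i$. This shows that (F3) applies to $\mathcal L=\operatorname{tr}(\mathsf a\nabla^2)-\nabla V\cdot\nabla$. We obtain a process with marginals $\operatorname{Law}X$ that solves
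$$dX_t=-\nabla V(X_t)\,dt+\sqrt{2\mathsf a(X_t)}\,dW_t.$$
Let $Y_t$ be a stationary Langevin diffusion for $V$ driven by the same $W$, and put $\Delta_t=X_t-Y_t$. Since $\|\sqrt{\mathsf a}-I\|\le\epsilon$, Itô's formula gives
$$\tfrac d{dt}\mathbb E|\Delta_t|^q\le-qm\,\mathbb E|\Delta_t|^q+q(d+q)\epsilon^2\,\mathbb E|\Delta_t|^{q-2}.$$
Apply Hölder's inequality and let the time horizon tend to infinity. ∎

### A.2 Smoothing the Potential

**Lemma A.2.** *Let $\pi$ be log-concave and isotropic, with $\min U=0$. For $0<s\le c/d$, set*
$$U_*(y)=\min_{y'}\{U(y')+|y-y'|^2/(2s^4)\}\le U(y).$$
*Then*
$$|y|\le C\sqrt d\,(d+U_*(y)).\tag{5}$$
*There is a smooth convex $V_1$, with bounded third derivatives, such that $0\le V_1-(1-s)U_*\le s$. The potential $V=V_1+s^2|\cdot|^2/2$ satisfies $s^2I\preceq\nabla^2V\preceq2s^{-4}I$, $|\nabla V(0)|\le C\sqrt d\,s^{-2}$, and*
$$|\log Z_V-\log Z|\le Csd,\qquad\pi_V(e^{U_*/4})\le C2^d,\qquad W_2^2(\pi_V,\pi)\le Cd^4\sqrt s.\tag{6}$$

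*Proof.* Suppose $U(y)<\infty$. Let $t=1/(2d+U(y))$, and let $E$ be the centred ball of radius $2\sqrt d$. Convexity gives
$$\pi((1-t)E+ty)\ge(1-t)^de^{-tU(y)}\pi(E)>1/8.$$
This set therefore meets the ball of radius $3\sqrt d$, so $t|y|\le5\sqrt d$. Applying this bound at the minimiser in the definition of $U_*$ proves (5).

The function $U_*$ is convex with $s^{-4}$-Lipschitz gradient. Let $V_1$ be the convolution of $(1-s)U_*$ with a sufficiently narrow centred mollifier. The bound on $\nabla V(0)$ follows from smoothness, $V_1\ge0$ and $V_1(0)\le6d$.

If $|y'-y|\le\rho$, then (F1) and convexity give $U(y/(1+9\rho))\le U(y')+45d\rho$. Hence
$$\int\sup_{|y'-y|\le\rho}e^{-U(y')}\,dy\le e^{54d\rho}Z.$$
Integrating against $s^{-4}\rho\,e^{-\rho^2/(2s^4)}d\rho$ yields $\int e^{-U_*}\le(1+Cds^2)Z$. Dilation about a minimiser gives $\int e^{-\theta U_*}\le\theta^{-d}\int e^{-U_*}$ for $0<\theta\le1$. Together with
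$$(1-s)U_*\le V\le U+s+s^2|\cdot|^2/2,$$
these estimates prove the first two bounds in (6). They also show that $\pi_V$ and $\pi$ are within $Csd$ in total variation. Both measures have fourth moment at most $Cd^6$, by (5) and (F2). A maximal coupling and the Cauchy–Schwarz inequality give the last bound. ∎

## Appendix B: Theoretical Results

### B.1 Dimensional Reduction with Frequency Bands

Fix $\Theta\ge\max(2,d,\log N)$. Call $V$ *regular* if it is smooth with bounded third derivatives, and
$$\Theta^{-1}I\preceq\nabla^2V\preceq\Theta I,\qquad|\nabla V(0)|\le\Theta.$$
The symbol $\Pi$ denotes a quantity bounded by $\Theta^C$, where the absolute exponent may change from line to line. We assume $v\ge\Theta^{C_0}$ for a sufficiently large absolute $C_0$. Recall that $\ell=v^6$.

Take a regular $V$ and positive scales with $B_j^2\in[v/\Theta,\,9\Theta v]$. Put
$$D=\operatorname{diag}(B_j^2),\qquad f(k)=\operatorname{diag}(B_j^2h_j(k)),\qquad\eta=(B_j\xi_j)_{j\le d}.$$
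The covariance operator of $\eta$ is $\Omega(k)=\operatorname{diag}(B_j^2\omega_j(k))$. By construction,
$$\partial_{k_a}f(k)=2\varpi k_a\,\Omega(k),\qquad a=1,2.\tag{7}$$
This is the relation between kinetic term and noise that preserves Parisi–Sourlas supersymmetry (cf. Tissier & Tarjus, 2011). Our argument is an elementary form of the corresponding Ward identity.

Let $X$ be the unique minimiser in
$$\mathcal E(V)=\min_{X\in L^2(\mathbb T;\mathbb R^d)}\Big\{\int V(X)+\tfrac12\langle X,fX\rangle-\langle\eta,X\rangle\Big\},$$
and set $g=\nabla V(X)$ and $M=\nabla^2V(X)$. Then
$$fX+g=\eta,\qquad\hat x:=X+D^{-1}g=D^{-1}\big(\eta+(D-f)X\big)\in\mathcal V.\tag{8}$$
The map $y\mapsto Dy+\nabla V(y)$ is a diffeomorphism, so $X$ is smooth. By uniqueness, $X$ commutes with translations of $\eta$, and is therefore stationary.

Let $\Gamma=(f+M)^{-1}$, which has norm at most $\Theta$ on $L^2$. Write
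$$\Gamma=\Gamma_0+\Gamma_1,\qquad\Gamma_0=(D+M)^{-1},\qquad\Gamma_1=\Gamma_0(D-f)\Gamma.$$
Here $\Gamma_0$ is multiplication by a matrix of norm at most $\Pi/v$. The operator $\Gamma_1$ is self-adjoint with a smooth real kernel.

Let $P$ project onto the frequencies $|k|\le\ell\sqrt{d+1}+1$. Then $\|P\|_{2\to\infty}\le\Pi\ell$ and $D-f=P(D-f)$, so
$$\|\Gamma_1\|_{2\to\infty}+\|\Gamma P\|_{2\to\infty}\le\Pi\ell.\tag{9}$$
In particular, $\Gamma$ is bounded on continuous functions. By the implicit function theorem, $X(z)$ is a smooth function of the finite-dimensional Gaussian $\eta$, with bounded first and second derivatives. Its derivative in direction $u$ is $(\Gamma u)(z)$.

**Lemma B.1.** *For all $z\in\mathbb T$ and $q\ge2$, $\ W_q(\operatorname{Law}X(z),\pi_V)\le\Pi\sqrt q/v$.*

*Proof.* Fix $\varphi\in C_c^\infty$ and let $\chi(z)=\mathbb E[\varphi(X(0))\,g(z)]$.

*Step 1: an exact Stein identity.* Translation equivariance says that $\partial_ag(z)$ is the derivative of $g(z)$ with respect to $\eta$ in the direction $\partial_a\eta$. Apply Gaussian integration by parts to this factor $\partial_a\eta$. One resulting term is the trace of the Hessian of $g(z)$ against $\Omega\partial_a$. It vanishes because $\Omega\partial_a$ is antisymmetric. The other term gives
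$$\partial_a\chi(z)=\mathbb E\big[M(z)\,(\Gamma\Omega\partial_a\Gamma)(z,0)\,\nabla\varphi(X(0))\big].$$
The zero frequency of (8) gives $\int g=0$, so $\int\chi=0$. Let $G(z)=\sum_{k\ne0}e^{ik\cdot z}/|k|^2$ be the Green function of $\mathbb T$. Then $\chi(0)=\sum_a\int\partial_aG\,\partial_a\chi$. The identity in Lemma A.1 therefore holds for $X(0)$, with
$$\tau=\sum_a\int\partial_aG(z)\,M(z)\,(\Gamma\Omega\partial_a\Gamma)(z,0)\,dz.\tag{10}$$
It remains to prove the deterministic bound $\|\tau-I\|\le\Pi/v$.

*Step 2: a commutator.* Let $J=f(\cdot+e_a)-f$ and
$$\widetilde\Gamma=e^{-iz_a}\Gamma e^{iz_a}=(f+J+M)^{-1}.$$
Since $h'$ is Lipschitz, $\|J\|\le\Pi v/\ell$ and $\|J-\partial_{k_a}f\|\le\Pi v/\ell^2$. The resolvent identity gives
$$\Gamma-\widetilde\Gamma=\Gamma(\partial_{k_a}f)\Gamma+\Gamma E\Gamma,\qquad E=J-\partial_{k_a}f-J\widetilde\Gamma J.$$
Here $E=PEP$ and $\|E\|\le\Pi v^2/\ell^2$. By (9) and its adjoint, the function $(\Gamma E\Gamma)(\cdot,0)$ has $L^2$ norm at most $\Pi v^2/\ell$ and supremum at most $\Pi v^2$. Its $L^4$ norm is therefore at most $\Pi v^2/\sqrt\ell=\Pi/v$.

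Multiplication operators commute with $e^{iz_a}$, so
$$(\Gamma-\widetilde\Gamma)(z,0)=(1-e^{-iz_a})\Gamma_1(z,0).$$
By (7), $\Omega\partial_a=\frac{i}{2\varpi}\partial_{k_a}f$. Multiplying by $i/(2\varpi)$ and taking real parts, we obtain
$$(\Gamma\Omega\partial_a\Gamma)(z,0)=-\frac{\sin z_a}{2\varpi}\,\Gamma_1(z,0)+O_{L^4}(\Pi/v).$$
Since $\nabla G\in L^{4/3}$, (10) becomes
$$\tau^\top=(\Gamma_1Mw)(0)+O(\Pi/v),\qquad w(z)=-\frac1{2\varpi}\sum_a\partial_aG(z)\sin z_a.$$

*Step 3: low frequencies.* Near zero, $G$ equals $-2\varpi\log|z|$ plus a smooth function. Thus $w$ equals $\sum_az_a\sin z_a/|z|^2$ plus a smooth function vanishing at zero. It follows that $w(0)=1$ and that $w$ has bounded second derivatives.

By Jackson's theorem, some trigonometric polynomial $\tilde w$ with frequencies $|k|\le\ell$ satisfies $\|w-\tilde w\|_\infty\le C\ell^{-2}$. The multiplier $f$ vanishes on these frequencies, so $\Gamma M\tilde w=\tilde wI$. Using (9),
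$$(\Gamma_1Mw)(0)=\tilde w(0)\big(I-\Gamma_0(0)M(0)\big)+O(\Pi/\ell)=I+O(\Pi/v).$$
Lemma A.1 completes the proof. ∎

Define $Q_j=\langle\eta_j,X_j\rangle$ and $I_j=\langle g_j,X_j\rangle$. By (8),
$$B_j^2\langle X_j,h_jX_j\rangle=Q_j-I_j.\tag{11}$$

**Lemma B.2.** *If $|\nabla\varphi(y)|\le\Pi(1+|y|)$, then both $\int\varphi(X)$ and $\operatorname{avg}\varphi(X(z_i))$ are within $\Pi/v$ of $\pi_V(\varphi)$ in $L^2(\mathbb P)$. In particular, $I_j$ is within $\Pi/v$ of $1$ in $L^2(\mathbb P)$. The standard deviation of $Q_j$ is at most $\Pi/v$.*

*Proof.* The expectations are controlled by Lemma B.1, since $\pi_V$ has second moment at most $\Pi$. For $I_j$, use $\pi_V(y_j\partial_jV)=1$.

A variation $u$ of $\eta$ changes $X$ and $\hat x$ by at most $\Pi\|u\|$ in $L^2$. For $\hat x\in\mathcal V$, this is also its change in $\|\cdot\|_N$. Moreover, $X(z)$ is a 2-Lipschitz function of $\hat x(z)$, because $\|D^{-1}\nabla^2V\|\le1/2$. Hence $\eta\mapsto X$ is $\Pi$-Lipschitz in both norms.

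We have $\|\Omega\|\le\Pi v/\ell^2$ and $\mathbb E\|\eta\|^2\le\Pi v$. The Gaussian Poincaré inequality now bounds all the standard deviations by $\Pi v/\ell$. ∎

**Lemma B.3.** *For each regular $V$, there are deterministic scales $B_j$ in the allowed range such that $\mathbb EQ_j=p+1-v^{-1/2}$ for every $j$. For these scales,*
$$\pi_V(V)+\sum_j\log(B_j/\kappa)=-\log Z_V+O(\Pi v^{-1/2}).\tag{12}$$

*Proof.* For $\alpha\in[\Theta^{-1},\Theta]$,
$$\sum_k\frac{B_j^2\omega_j(k)}{B_j^2h_j(k)+\alpha}=\log(1+B_j^2/\alpha)+O(\Pi/v).\tag{13}$$
Indeed, the logarithm is exactly the corresponding integral over $\mathbb R^2$. The summand is $\Pi v^2\ell^{-3}$-Lipschitz and is supported in a disc of area $\Pi\ell^2$.

Gaussian integration by parts gives $\mathbb EQ_j=\mathbb E\operatorname{tr}(\Omega_{jj}\Gamma_{jj})$. Also
$$(f+\Theta)^{-1}\preceq\Gamma\preceq(f+\Theta^{-1})^{-1}.$$
By (13), whatever the other scales are, $\mathbb EQ_j\le\log(1+v)+\Pi/v$ when $B_j^2=v/\Theta$. Likewise, $\mathbb EQ_j\ge\log(1+9v)-\Pi/v$ when $B_j^2=9\Theta v$. These bounds lie on opposite sides of $p+1-v^{-1/2}$. The expectations are continuous in $B$, so the Poincaré–Miranda theorem provides the scales.

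Keep these scales fixed, and let $V^t=(1-t)|\cdot|^2/2+tV$. Each $V^t$ is regular. By the envelope theorem and Lemma B.2,
$$\tfrac d{dt}\mathbb E\,\mathcal E(V^t)=\pi_{V^t}(V-V^0)+O(\Pi/v)=-\tfrac d{dt}\log Z_{V^t}+O(\Pi/v).$$
At $t=0$, we have $\mathcal E(V^0)=-\frac12\langle\eta,(f+1)^{-1}\eta\rangle$. By (13), its mean is $-\sum_j\log B_j+O(\Pi/v)$. Hence
$$\mathbb E\,\mathcal E(V)=-\log Z_V+\tfrac d2\log2\varpi-\sum_j\log B_j+O(\Pi/v).$$
On the other hand, (11) gives $\mathcal E(V)=\int V(X)-\frac12\sum_j(Q_j+I_j)$. Its mean is $\pi_V(V)-d(1+p/2)+O(\Pi v^{-1/2})$. Since $\log\kappa=1+p/2+\frac12\log2\varpi$, comparison yields (12). ∎

### B.2 Matching Upper and Lower Bounds

Let $b$ be the mean of $\pi$, and let $|y|_\pi=|\Sigma^{-1/2}y|$.

**Proposition B.4.** *Let Assumption 3.2 hold, and let $\epsilon\in(0,1)$ and $N\ge(2d/\epsilon)^C$. There are a random $x^\circ\in\mathcal V$ and random vectors $Y^i$, each with law $\pi$, such that*
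$$\mathbb E\operatorname{avg}|x^{\circ i}-Y^i|_\pi^2\le\epsilon^2,\qquad\mathbb E|\operatorname{avg}\varphi(Y^i)-\pi(\varphi)|^2\le\epsilon^2\tag{14}$$
*for every $\varphi$ that is 1-Lipschitz for $|\cdot|_\pi$. With probability at least $1-\epsilon$:*

*(i) $F_U\ge-\log Z-\epsilon$ everywhere;*

*(ii) $F_U\le-\log Z+\epsilon$ on $\mathcal B=\{x\in\mathcal V:\max_i|x^i-x^{\circ i}|_\pi\le1/N\}$;*

*(iii) $\max_i|x^{\circ i}-b|_\pi\le N$.*

*Proof.* Apply Lemma 3.1 with the Cholesky factor of $\Sigma$. The function $F_U+\log Z$ is unchanged by this change of variables. We may therefore assume that $\pi$ is isotropic and that $\min U=0$.

Let $L=d+\log N$, $s=(\epsilon/(C_1L))^{12}$ and $\Theta=2s^{-4}$, with $C_1$ a large absolute constant. Since $v=N^{1/36}$, the hypothesis on $N$ gives $v\ge\Theta^{C_0}$. In particular, every error $\Pi v^{-1/2}$ below is at most $s^2$. The potential $V$ of Lemma A.2 is regular. Choose $B$ by Lemma B.3, write $X^i=X(z_i)$ and $g^i=g(z_i)$, and set
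$$x^\circ=(1-s)\hat x.$$

*Couplings.* Use Lemma B.1 with $q=\log N$ to couple each $X^i$ to some $\widetilde Y^i\sim\pi_V$. Then use (6) to couple $\widetilde Y^i$ to some $Y^i\sim\pi$. We have $|x^{\circ i}-X^i|\le s|X^i|+\Pi|g^i|/v$. The first bound in (14) follows, and the second follows from Lemma B.2.

*The good event.* Outside an event of probability $\Pi/v\le\epsilon$, the following hold.

1. For all $j$, $|Q_j-\mathbb EQ_j|$ and $|I_j-1|$ are at most $v^{-1/2}/2$, and $\|\xi_j\|\le2$. Also $\|g\|\le\Pi$.
2. $|\operatorname{avg}V(X^i)-\pi_V(V)|\le s$ and $|\operatorname{avg}g^i\cdot X^i-d|\le s$.
3. For all $i$, $|X^i-\widetilde Y^i|\le\Pi/v$, $U_*(\widetilde Y^i)\le CL$ and $|X^i|\le C\sqrt d\,L$.
4. For all $x\in\mathcal V$, $\ |\langle g,x\rangle-\operatorname{avg}g^i\cdot x^i|\le v^{-1}\operatorname{avg}|x^i|$.

Items 1 and 2 follow from Chebyshev's inequality and Lemma B.2. Here we also use that $\|\xi_j\|^2$ has mean $1+O(\Pi/\ell)$ and variance at most $\Pi/\ell^2$. Item 3 follows from Markov's inequality, (5), (6) and a union bound.

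For item 4, the difference is at most $\|\mathfrak e\|\,\|x\|$. Here $\mathfrak e$ has Fourier coefficients $\sum_{k'\ne0}\hat g(k+nk')$ at the frequencies $k$ of $\mathcal V_d$, and no others. Stationarity makes distinct Fourier coefficients of $g$ uncorrelated. Since $\partial_ag=M\Gamma\partial_a\eta$,
$$\mathbb E\|\mathfrak e\|^2\le4n^{-2}\,\mathbb E\|\nabla g\|^2\le\Pi v\ell^{-4}.$$
Finally, $\|x\|^2\le\|x\|_\infty\operatorname{avg}|x^i|$ and $\|x\|_\infty\le\Pi\ell\|x\|$ give $\|x\|\le\Pi\ell\operatorname{avg}|x^i|$. Markov's inequality yields item 4.

Item 3 implies (iii). By item 1, Lemma B.3 and (11),
$$B_j^2\langle X_j,h_jX_j\rangle\le p,\qquad Q_j\ge p+1-2v^{-1/2}.\tag{15}$$

*Lower bound.* Let $F_U(x)<\infty$. By (8), (15) and the Cauchy–Schwarz inequality,
$$\langle g_j,x_j\rangle=B_j\langle\xi_j,x_j\rangle-B_j^2\langle X_j,h_jx_j\rangle\ge B_jS_j(x_j).$$
The inequality $-\log t\ge1-t$ then gives
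$$-H(x)\ge d+\sum_j\log(B_j/\kappa)-\langle g,x\rangle.$$
Convexity of $V_1$, together with $\nabla V_1(X^i)=g^i-s^2X^i$, gives
$$(1-s)U(x^i)+s\ge V_1(x^i)\ge V(X^i)+g^i\cdot(x^i-X^i)-s^2X^i\cdot x^i.$$
Average this inequality and add the previous one. By items 2–4 and (12),
$$F_U(x)\ge-\log Z_V-Cs+s\operatorname{avg}U(x^i)-(Cs^2\sqrt d\,L+v^{-1})\operatorname{avg}|x^i|.$$
By (5) and the choice of $s$, the subtracted last term is at most $s(d+\operatorname{avg}U(x^i))$. With (6), we obtain $F_U(x)\ge-\log Z-Csd$. This proves (i).

*Upper bound.* Let $x\in\mathcal B$, and let $y^i$ attain the minimum defining $U_*(\widetilde Y^i)$. By item 3, $|y^i-\hat x^i|\le Cs^2\sqrt L$. Hence $x^i=(1-s)y^i+su^i$ with $|u^i|\le1/9$. By (F1),
$$U(x^i)\le(1-s)U(y^i)+5sd\le V(\widetilde Y^i)+5sd\le V(X^i)+6sd.$$

By (15), $B_jS_j(X_j)\ge Q_j-p\ge1-2v^{-1/2}$. The function $S_j$ is $(2+\sqrt p)$-Lipschitz on $L^2$. Also $\|x_j-(1-s)X_j\|\le\Pi/v$ and $B_j\le\Pi\sqrt v$. It follows that $B_jS_j(x_j)\ge1-2s$. Item 2, (12) and (6) now give
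$$F_U(x)\le\pi_V(V)+\sum_j\log(B_j/\kappa)+Csd\le-\log Z+Csd.$$
This proves (ii). ∎

### B.3 Proof of Theorem 3.3

The sublevel sets of $F_U$ are compact, since $U$ grows at least linearly and $H$ at most logarithmically. Thus the minimisers in the statement exist whenever $F_U$ is finite somewhere.

Whiten by the Cholesky factor $\Lambda$ of $\Sigma$. The target becomes isotropic. The original squared norm divided by $\sigma^2$ becomes $|y|_A^2=y^\top Ay$, where $A=\Lambda^\top\Lambda/\sigma^2$ has trace one. Write $\|x\|_A^2=\operatorname{avg}|x^i|_A^2$, and let $u_1,\dots,u_d$ be an orthonormal eigenbasis of $A$.

Set $t=c\sqrt\delta$ and $\epsilon=(\delta/(C_2d))^4$, with $C_2$ large. Apply Proposition B.4 to the $2d+2$ potentials
$$U,\qquad U'=U+t|\cdot|_A^2,\qquad U\pm t\,u_j\cdot y.$$
All its conclusions hold simultaneously with probability at least $1-\delta/2$. Those for $U$ give (a).

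*Part (b).* Let $x^\circ$, $Y$ and $\mathcal B$ be the objects for $U$. Apply (14) to $\min(|y|_A^2,\epsilon^{-2/3})$, which is $2\epsilon^{-1/3}$-Lipschitz. Bound the remainder using (F2). This gives
$$\mathbb E\big|\|Y\|_A^2-1\big|\le C\epsilon^{2/3}.$$
By (14) and Markov's inequality, after discarding a further event of probability $\delta/2$,
$$F_U(x)\le\min F_U+\delta\quad\text{and}\quad\|x\|_A^2\le1+\delta\qquad\text{for all }x\in\mathcal B.\tag{16}$$
Let $\mathcal G$ be the remaining event. Since $\|x-\bar x\|_A\le\|x\|_A$, (16) proves (b).

*Part (c).* Work on $\mathcal G$, and let $x\in\mathcal M$. Then $F_U(x)\le-\log Z+3\delta$. The lower bounds for the tilted potentials, together with (F2), give
$$F_U(x)\pm t\,u_j\cdot\bar x\ge-\log Z-Ct^2-\epsilon.$$
Thus $|u_j\cdot\bar x|\le C\sqrt\delta$ for every $j$. Since $\operatorname{tr}A=1$, we get $|\bar x|_A^2\le C\delta$, and hence $\|x\|_A^2\le1+C\delta$. Therefore
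$$F_{U'}(x)\le-\log Z+t+C\delta.$$
By (F2), $-\log Z_{U'}\ge-\log Z+t-Ct^2$. So $x$ is a $C\delta$-minimiser of $F_{U'}$.

Let $x'$ and $Y'$ be the objects supplied by Proposition B.4 for $U'$. Then $x'$ is also a $C\delta$-minimiser of $F_{U'}$. Convexity of $F_U$ gives
$$F_{U'}\Big(\frac{x+x'}2\Big)\le\frac{F_{U'}(x)+F_{U'}(x')}2-\frac t4\|x-x'\|_A^2.$$
Consequently, $\|x-x'\|_A^2\le C\sqrt\delta$ for every $x\in\mathcal M$.

It remains to pass from $\pi'=\pi_{U'}$ to $\pi$. The density $d\pi'/d\pi$ is at most $2$, so $|\cdot|_A\le|\cdot|\le\sqrt2\,|\cdot|_{\pi'}$. Thus (14) holds for $x'$ and $Y'$ in the norm $|\cdot|_A$, with an extra factor of two. Also,
$$|d\pi'/d\pi-1|\le Ct(1+|y|_A^2).$$
By (F2), a maximal coupling of $Y'^i$ with a new vector $Y^i\sim\pi$ satisfies
$$\mathbb E|Y^i-Y'^i|_A^2\le2\int|y|_A^2\,d|\pi-\pi'|\le Ct.$$
Both bounds in (c) follow for these $Y^i$ by the triangle inequality. ∎

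### B.4 Proof of Theorem 3.4

Work on $\mathcal G$, in the original coordinates. The set $\mathcal B$ contains every $x\in\mathcal V$ with $\max_i|x^i-x^{\circ i}|\le r/N$. By Proposition B.4(iii), $|x^{\circ i}|\le2NR$.

Call round $t$ *separating* if $g_t\ne0$ and $\langle g_t,y-x_t\rangle\le0$ for all $y\in\mathcal B$. In such a round, take $y=x^\circ-(r/N)c_t$. Since $c_t\in\mathcal V$ and $\max_i|c_t^i|=1$,
$$\sum_ic_t^i\cdot(x^{\circ i}-u_t^i)=\sum_ic_t^i\cdot(x^{\circ i}-x_t^i)\ge\frac rN\sum_i|c_t^i|^2\ge\frac rN.$$
Suppose that all $T$ rounds of a phase were separating. Summing over $t$ and applying Lemma 2.1 to each particle would then contradict (4). So each phase contains a round that is not separating.

Cuts arising from a separating vector, or from $S_j\le0$, give separating rounds, because $F_U$ is finite on $\mathcal B$. In the first case the cut is nonzero because $\mathcal V$ contains the constants. In the second it is nonzero because $S_j(x_j^\circ)>0$.

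In phase one, a non-separating round therefore uses a subgradient of $F_U$. Either $x_t$ is a minimiser, or $F_U(x_t)<F_U(y)$ for some $y\in\mathcal B$. By (16),
$$\min F_U\le\widehat F\le\min F_U+\delta.$$
With Theorem 3.3(a), this gives $|\widehat F+\log Z|\le2\delta$.

In phase two, an inadmissible iterate has recorded value greater than $\widehat F+\delta\ge\sup_{\mathcal B}F_U$, so its round is separating. Hence some admissible round is not separating. Its vector $g_t=x_t-\bar x_t$ is nonzero, since $H=-\infty$ on constant configurations. Convexity of the variance and (16) then give
$$\operatorname{Var}(x_t)\le\sup_{\mathcal B}\operatorname{Var}\le(1+\delta)\sigma^2.$$
The output is admissible and has no larger variance, so it lies in $\mathcal M$. ∎

Finally, $\mathcal B$ contains a $\|\cdot\|$-ball of $\mathcal V$ of radius $rN^{-3/2}$, whose centre has norm at most $2NR$. By the standard volume argument, the ellipsoid method reaches a non-separating round within $O\big((\dim\mathcal V)^2\log(N\bar R/r)\big)$ steps. This proves the claim in Sec. 3.4.
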